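# Empirical Characteristic Functions on Euclidean Balls: Matching Bounds Free of the Dimension

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\mathbb H$ be $R^d$ or a separable real Hilbert space, and let $X,X_1,X_2,\ldots$ be independent vectors in $\mathbb H$ with law $F$ and characteristic function $C$. Put

$$C_n(t)=\frac1n\sum_{k=1}^n e^{i\langle t,X_k\rangle},\qquad Y_n=n^{1/2}(C_n-C),\qquad \phi=(1-\operatorname{Re}C)^{1/2}.$$

We write $B_r=\{t:|t|\le r\}$ and $\|f\|=\sup_{B_1}|f|$. A ball of radius $T$ is treated by replacing $X$ with $TX$. The signs $\lesssim$ and $\asymp$ involve absolute constants only, except in Sect. 9. For a finite measure $\nu$ of mass $|\nu|$, let $G_\nu$ be a separable centred Gaussian process with covariance $\int\cos\langle t-t',x\rangle\,d\nu(x)$.

Csörgő [6], extending a theorem of Marcus [14], showed that in $R^d$ the process $Y_n$ converges weakly exactly when $\phi$ satisfies the Dudley–Fernique condition. He deduced a loglog law, and gave sufficient conditions for consistency on growing sets. Csörgő and Totik [7] found the distribution-free limit to that growth, and Lacey [11] characterized the loglog law on the line. For fixed $d$, bounds on $E\|Y_n\|$ belong to the theory of random Fourier series [8, 15], [20, Chap. 7]. That theory uses Haar measure, and its constants for a ball depend on $d$. Upper bounds with explicit dependence on $d$ are known under moment assumptions [18]. The general theorem of Bednorz and Martynek [4] is two-sided, but leaves an optimal decomposition of the function class to be found.

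We determine $1+E\|Y_n\|$ up to absolute constants, for every law, dimension and sample size. The lower bound shows how far any estimate of this quantity can be improved. Two quantities enter. For $j\ge0$ let $e_j(r)$ be the supremum of $\min_{k\ne l}\phi(t_k-t_l)$ over families of $2^{2^j}$ points of $B_r$, and set

$$D(m)=\sup\Big\{\sum_{j:\,2^j<m}2^{j/2}e_j(r_j):\ \sum_j r_j^2\le1\Big\},\qquad 0\le m\le\infty .$$

Next let $\xi_n=\sum_{k\le N_n}\varepsilon_kX_k$, where the Poisson variable $N_n$ of mean $n$, the Rademacher sequence $\{\varepsilon_k\}$ and the sample are independent, and set

$$\Lambda_n=-\log Ee^{-|\xi_n|}.$$

The main results are

$$1+E\|Y_n\|\asymp 1+n^{-1/2}\Lambda_n+D(\Lambda_n),\tag{1.1}$$

$$E\|G_F\|\asymp1+D(\infty).\tag{1.2}$$

Formula (1.2) is a Dudley–Fernique theorem with no dependence on the dimension. If $e_j(r)$ were constant in $r$, then $D(\infty)$ would be Dudley's sum. If it were proportional to $r$, then $D(\infty)$ would be $(\sum_j 2^je_j(1)^2)^{1/2}$, the known answer for ellipsoids [20, 21]. In general the scales share one unit of squared radius.

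Sect. 2 replaces Lebesgue measure by Gaussian measures. Sect. 3 contains the central step, which separates the scales. Sect. 4 proves the upper bound in (1.1). Sect. 5 proves (1.2) and shows that the best constant in Fernique's theorem on the unit ball of $R^d$ has order $(\log 2d)^{1/2}$. In Sect. 6 the Marcus–Pisier comparison of Rademacher and Gaussian series is obtained on Euclidean balls with absolute constants. Sect. 7 completes (1.1). Sect. 8 gives necessary and sufficient conditions for consistency and for the loglog law, and Sect. 9 evaluates (1.1) for vectors with independent symmetric stable coordinates.

Because of the additive 1, errors $\|C_n-C\|$ of order below $n^{-1/2}$ are not resolved. Nothing uniform in $d$ is claimed for cubes.

## 2. Gaussian Averages

Let $\nu$ be a finite measure with bounded support in $R^d$, and put $H_\nu(t)=\int(1-\cos\langle t,x\rangle)\,d\nu(x)$. Then $H_F=\phi^2$, the function $H_\nu^{1/2}$ is subadditive, and

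$$H_\nu(a+b)+H_\nu(a-b)=2|\nu|-2\int\cos\langle a,x\rangle\cos\langle b,x\rangle\,d\nu\le 2H_\nu(a)+2H_\nu(b).\tag{2.1}$$

The function $e^{-H_\nu}$ is the characteristic function of a symmetric compound Poisson vector $\xi$. For $\Sigma$ positive semidefinite and $\tau$ with law $N(0,\Sigma)$, define

$$L(\Sigma,\nu)=-\log Ee^{-H_\nu(\tau)}=-\log Ee^{-\langle\Sigma\xi,\xi\rangle/2}.$$

The two forms show that $L$ is nondecreasing and concave in each argument, and vanishes when either does. In particular, multiplying an argument by $c\ge1$ multiplies $L$ by at most $c$. Let

$$V(y)=-\log Ee^{-H_\nu(y+\tau)}-L(\Sigma,\nu),\qquad Q=\nabla^2V(0).$$

Parts (ii) and (iii) of the next lemma are correlation inequalities of a known type; see Fröhlich and Park [9], and Regev and Stephens-Davidowitz [17] for lattices. The proof is Ginibre's duplication argument [10].

**Lemma 2.1.** (i) *$0\le V\le H_\nu$. The gradient of $L(\cdot,\nu)$ at $\Sigma$ is $Q/2$, and $\frac12\operatorname{tr}(Q\Sigma)\le L(\Sigma,\nu)$.*

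(ii) *$\nabla^2V(y)\preceq Q$ for all $y$. Hence $V(y)\le\frac12\langle Qy,y\rangle$.*

(iii) *For fixed $\Sigma$ and $y$, $V(y)$ is nondecreasing in $\nu$.*

*Proof.* (i) Write
$$f_\nu(y)=Ee^{-H_\nu(y+\tau)}=E\big[\cos\langle y,\xi\rangle\, e^{-\langle\Sigma\xi,\xi\rangle/2}\big].$$
The last form gives $V\ge0$ and $Q=E[\xi\xi^Te^{-\langle\Sigma\xi,\xi\rangle/2}]/f_\nu(0)$, which is twice the gradient. Concavity gives the trace bound. By symmetry, convexity and (2.1),
$$f_\nu(y)=\tfrac12E\big[e^{-H_\nu(\tau+y)}+e^{-H_\nu(\tau-y)}\big]\ge e^{-H_\nu(y)}f_\nu(0).$$

(ii) By (2.1) the kernel $k_\nu(a,b)=e^{-H_\nu(a+b)-H_\nu(a-b)}$ is positive definite. Let $\eta,\eta'$ be independent with law $N(0,\Sigma/2)$, so that $\eta\pm\eta'$ are independent copies of $\tau$. Then
$$f_\nu(y+z)f_\nu(y-z)=Ek_\nu(y+\eta,z+\eta')$$
is a positive definite kernel in $(y,z)$. Its Cauchy–Schwarz inequality, with $a=y+z$ and $b=y-z$, reads $V(a+b)+V(a-b)\le2V(a)+2V(b)$. Let $b\to0$.

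(iii) Put $a=y/2+\eta$ and $b=y/2+\eta'$. Then
$$f_\nu(y)f_{\nu+\mu}(0)-f_{\nu+\mu}(y)f_\nu(0)=E\big[k_\nu(a,b)\,(e^{-H_\mu(a-b)}-e^{-H_\mu(a+b)})\big].$$
The second factor equals $2E_{\xi'}\sin\langle a,\xi'\rangle\sin\langle b,\xi'\rangle$, where $\xi'$ is the compound Poisson vector of $\mu$. The product is therefore a positive definite kernel. Since $a,b$ are independent and identically distributed, its mean is nonnegative. ∎

Two consequences will be used repeatedly. If $y$ is a random vector with $Eyy^T\preceq\Sigma$, then

$$EV(y)\le L(\Sigma,\nu).\tag{2.2}$$

If $\tau'$ has law $N(0,\Sigma')$, then

$$L(\Sigma',\nu)\le L(\Sigma+\Sigma',\nu)=L(\Sigma,\nu)-\log Ee^{-V(\tau')}\le L(\Sigma,\nu)+EV(\tau').\tag{2.3}$$

Let $\chi$ be the Cauchy vector with characteristic function $e^{-|x|}$, and put
$$\Lambda(\nu)=-\log Ee^{-|\xi|}=-\log Ee^{-H_\nu(\chi)}.$$
This is nondecreasing and concave in $\nu$, and $\Lambda_n=\Lambda(nF)$.

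**Lemma 2.2.** *For every $m>0$ we have $\Lambda(\nu)\le L(I/m,\nu)+m/2$. For $m=\Lambda(\nu)+1$ we have $L(I/m,\nu)\le 3m/2$, and $L(\Sigma,\nu)\le2m$ whenever $\operatorname{tr}\Sigma\le1$.*

*Proof.* The first claim follows from $|\xi|\le|\xi|^2/(2m)+m/2$. The second follows from $P\{|\xi|\le m\}\ge e^{-\Lambda(\nu)}-e^{-m}\ge e^{-m}$. For the third, let $V$ belong to the covariance $I/m$, and let $\rho$ be the symmetric law proportional to $e^{-H_\nu}\,dN(0,I/m)$. Then
$$e^{-V(y)}=e^{-m|y|^2/2}\int e^{m\langle y,w\rangle}\,d\rho(w)\ge e^{-m|y|^2/2},$$
and (2.3) applies. ∎

*Remark 2.3.* It suffices to prove (1.1) and (1.2) for bounded vectors in $R^d$. Let $P_d$ project onto the first $d$ vectors of an orthonormal basis, and replace $X$ by $P_dX\,1\{|P_dX|\le R\}$. Let $R\to\infty$, and then $d\to\infty$ if $\mathbb H$ is infinite-dimensional. In the first limit $\phi$ increases and converges uniformly. In the second the balls increase to dense subsets of those of $\mathbb H$. Thus $e_j(r)$, $\Lambda_n$, $D(\Lambda_n)$ and $D(\infty)$ increase to their values for $F$. So does $E\sup_{B_1}G_F$, by the Sudakov–Fernique inequality, and $E\|G_F\|\asymp1+E\sup_{B_1}G_F$. Finally $E\|Y_n\|$ converges by bounded convergence. In the proofs of Sects. 3–7 we therefore assume that $F$ has bounded support in $R^d$.

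## 3. Separation of Scales

From now on $s$ runs through $1,2,4,\ldots$. Write $L_s(\Sigma)=L(\Sigma,s^2F)$ and $b_n=1+n^{-1/2}\Lambda_n$, and define

$$\Phi_n=\sup_{\operatorname{tr}\Sigma\le1}\ \sum_{s\le\sqrt n}\frac{L_s(\Sigma)}s,\qquad 
\Psi_n=\sup_{\sum_s\operatorname{tr}\Sigma_s\le1}\ \sum_{s\le\sqrt n}\frac{L_s(\Sigma_s)}s .$$

In $\Phi_n$ one covariance serves all scales, while in $\Psi_n$ the scales must divide the trace among them. Put $\Phi_\infty=\sup_n\Phi_n$.

**Theorem 3.1.** *For $F$ with bounded support in $R^d$,*
$$b_n+\Phi_n\asymp b_n+\Psi_n\asymp b_n+D(\Lambda_n),\qquad 1+\Phi_\infty\asymp1+D(\infty).$$

*Proof. Step 1: $\Phi_n\lesssim\Psi_n+b_n$.* Let $\lambda=\Psi_n+1$. For each $s\le\sqrt n$ choose $\Sigma_s$ maximizing $L_s(\Sigma)-s\lambda\operatorname{tr}\Sigma$; it exists because $L_s$ is bounded and continuous. With $A=\sum_s\operatorname{tr}\Sigma_s$, comparison with $\Sigma=0$ and concavity give
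$$\lambda A\le\sum_s L_s(\Sigma_s)/s\le\max(1,A)\,\Psi_n .$$
Hence $A<1$ and
$$\sum_sL_s(\Sigma_s)/s\le\Psi_n.\tag{3.1}$$

Let $V_s,Q_s$ belong to $(\Sigma_s,s^2F)$. Maximality gives $Q_s\preceq2s\lambda I$, so $\nabla^2V_s\preceq2s\lambda I$ everywhere by Lemma 2.1(ii). Since $V_s\ge0$, Taylor's formula for $V_s(y-\nabla V_s(y)/(2s\lambda))$ yields $|\nabla V_s|^2\le4s\lambda V_s$. Thus
$$V_s^{1/2}\text{ is Lipschitz with constant }(s\lambda)^{1/2}.\tag{3.2}$$

Now fix $\Sigma$ with eigenvalues $\sigma_i$ and trace at most 1. Split $\tau\sim N(0,\Sigma)$ as $\tau'+\tau''$, where $\tau'$ is the component along the eigenvalues with $s\lambda\sigma_i\le32^{-2}$. By (3.2), $V_s(\tau)\le2V_s(\tau')+2s\lambda|\tau''|^2$. Independence, Jensen's inequality and (2.3) give

$$L_s(\Sigma)\le L_s(\Sigma_s)+2EV_s(\tau')+\frac12\sum_{i:\,s\lambda\sigma_i>32^{-2}}\log(1+4s\lambda\sigma_i).\tag{3.3}$$

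The variable $U=32\,V_s(\tau')^{1/2}$ is a 1-Lipschitz function of a standard Gaussian vector. With $a=EU$, Gaussian concentration gives $EU^2\le a^2+1$ and
$$Ee^{-U^2}\le P\{U\le a/2\}+e^{-a^2/4}\le2e^{-a^2/8}.$$
On the other hand $U^2\le(32s)^2\phi^2(\tau')$ by Lemma 2.1(i), so $Ee^{-U^2}\ge e^{-L_{32s}(\Sigma)}$. It follows that $EU^2\le8(L_{32s}(\Sigma)+1)$, that is,

$$\frac{2EV_s(\tau')}{s}\le\frac12\cdot\frac{L_{32s}(\Sigma)+1}{32s}.\tag{3.4}$$

Divide (3.3) by $s$ and sum over $s\le\sqrt n$. The logarithms contribute $\lesssim\lambda\sigma_i$ for each $i$, hence $\lesssim\lambda$ in all. At most five values of $s$ have $32s>\sqrt n$. For these, $L_{32s}(\Sigma)\le32^2L(\Sigma,nF)\lesssim\Lambda_n+1$ by Lemma 2.2, so their contribution through (3.4) is $\lesssim b_n$. The remaining terms of (3.4) total at most $1+\frac12\sum_{s\le\sqrt n}L_s(\Sigma)/s$, and this sum is absorbed on the left. Together with (3.1), this proves Step 1.

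*Step 2: $\Psi_n\lesssim1+D(\Lambda_n)$.* Take any $\Sigma_s$ with traces $\rho_s^2$ of sum at most 1, and write $\ell_s=L_s(\Sigma_s)$. For $\epsilon>e_j(\rho_s)$, the ball $B_{\rho_s}$ splits into at most $2^{2^j}$ Borel cells of $\phi$-diameter at most $2\epsilon$. A vector with law $N(0,\Sigma_s/4)$ lies in this ball with probability at least $3/4$. Two independent such vectors therefore lie in a common cell with probability at least $\frac9{16}2^{-2^j}$. Hence
$$\ell_s\le2L_s(\Sigma_s/2)\le2^{j+2}+8s^2e_j(\rho_s)^2 .$$

The scales with $\ell_s<8$ contribute at most 16. For the others, define $j=j(s)\ge0$ by $2^{j+3}\le\ell_s<2^{j+4}$. The last display gives
$$\ell_s/s\le16\cdot2^{j/2}e_j(\rho_s).$$
Lemma 2.2 gives $1\le2^j\le(\Lambda_n+1)/4$, whence $2^j<\Lambda_n$. Among the scales with a given $j(s)=j$, the sum of $\ell_s/s$ is at most four times the term with the least $s$. Taking $r_j=\rho_s$ for that $s$, we get $\Psi_n\le16+64D(\Lambda_n)$.

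*Step 3: $D(\Lambda_n)\lesssim\Phi_n+b_n$.* Let $\sum r_j^2\le1$ and write $e_j=e_j(r_j)\le\sqrt2$. We may ignore $j=0$ and the indices with $e_j=0$. Let $y_j$ be uniform on $2^{2^j}$ points of $B_{r_j}$ that are $e_j$-separated for $\phi$, and put $\Sigma=\sum_jEy_jy_j^T$. Then $\operatorname{tr}\Sigma\le1$.

For each value of $\tau\sim N(0,\Sigma)$, at most one value of $y_j$ has $\phi(y_j+\tau)<e_j/2$. By (2.2) and Jensen's inequality,
$$e^{-2L_s(\Sigma)}\le Ee^{-s^2\phi^2(y_j+\tau)}\le2^{-2^j}+e^{-s^2e_j^2/4}.$$
Let $s_j$ be the least $s\ge2^{1+j/2}/e_j$. Then $L_{s_j}(\Sigma)\ge2^j/6$ and $2^{j/2}e_j\le4\cdot2^j/s_j$. The indices with $s_j=s$ thus contribute $\lesssim L_s(\Sigma)/s$. Those with $s_j>\sqrt n$ and $2^j<\Lambda_n$ contribute at most $8n^{-1/2}\Lambda_n$. This proves Step 3.

For the last assertion we may assume $F\ne\delta_0$. The zero set of $\phi$ is then a proper closed subgroup of $R^d$, so $\Lambda_n=-\log Ee^{-n\phi^2(\chi)}\to\infty$. Also $\phi(t)=O(|t|)$, which gives $\Lambda_n=O(\log n)$ for fixed $F$. Thus $b_n\to1$, and we let $n\to\infty$. ∎

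## 4. Upper Bounds: Random Phases

Let $\zeta_k$ be independent, uniform on the unit circle, and independent of the sample. We use the two randomized processes of [6, Sects. 6, 7],
$$R_n(t)=n^{-1/2}\sum_{k\le n}\varepsilon_ke^{i\langle t,X_k\rangle},\qquad S_n(t)=n^{-1/2}\sum_{k\le n}\zeta_ke^{i\langle t,X_k\rangle}.$$
Symmetrization, the contraction principle and Khinchin's inequality at $t=0$ (see [12]) give

$$1+E\|Y_n\|\asymp E\|R_n\|\asymp E\|S_n\|.\tag{4.1}$$

The proof below chains with relative entropy, denoted $KL$, in the manner of [1, 2, 13]. Its last link is a smoothing of the PAC-Bayesian kind [3]. Smoothing a character merely multiplies it by a number, and this makes the smoothing error uniform in $t$.

**Theorem 4.1.** *For $F$ with bounded support in $R^d$, $E\|S_n\|\lesssim b_n+\Phi_n$.*

*Proof.* Let $W=\operatorname{Re}S_n$, and let $t$ be a measurable maximizer of $W$ on $B_1$. By symmetry it is enough to bound $EW(t)$. We have $Ee^{\operatorname{Re}(\zeta_1z)}\le e^{|z|^2/4}$, and $e^x\le1+2x$ on $[0,1]$. Hence for fixed $u,v$ and $s\le\sqrt n$,
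$$\log Ee^{s(W(u)-W(v))}\le s^2\phi^2(u-v).$$

Suppose that a random point $u$ has conditional law $\rho$ given $W$, and that a nonrandom reference law $\gamma$ is attached to it. Put
$$c_s(u)=E\,KL(\rho|\gamma)+s^2E\phi^2(u-t).$$
For two conditionally independent such points, apply the Donsker–Varadhan inequality to $s(W(u)-W(v))-s^2\phi^2(u-v)$. Since $\phi^2(u-v)\le2\phi^2(u-t)+2\phi^2(v-t)$, we obtain

$$E[W(u)-W(v)]\le\frac2s\,(c_s(u)+c_s(v)).\tag{4.2}$$

Let $\Sigma=Ett^T$ and $m=\Lambda_n+1$. We use the following conditionally independent points.

* The point $0$, with reference law $\delta_0$, has $c_1(0)\le2$.
* Let $u_s$ have conditional density proportional to $e^{-s^2\phi^2(u-t)}$ with respect to its reference law $N(0,\Sigma)$. With $V$ belonging to $(\Sigma,s^2F)$, we have $c_s(u_s)=L_s(\Sigma)+EV(t)\le2L_s(\Sigma)$ by (2.2).
* Let $u_*=t+w$, with reference law $N(0,I/m)$. Here $w$ is independent of all else, with law proportional to $e^{-n\phi^2}dN(0,I/m)$. As $w$ is symmetric, the shift adds $m|t|^2/2$ to the relative entropy. So $c_s(u_*)\le L(I/m,nF)+m/2\le2m$ for $s\le\sqrt n$, and $nE\phi^2(w)\le2m$.

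Let $\bar s$ be the largest $s\le\sqrt n$. Apply (4.2) to $(u_1,0)$ with parameter 1, to $(u_{2s},u_s)$ with parameter $s<\bar s$, and to $(u_*,u_{\bar s})$ with parameter $\bar s$. Summing gives $EW(u_*)\lesssim\Phi_n+b_n$.

Averaging over $w$ multiplies the $k$th term of $W(t)$ by $E_w\cos\langle w,X_k\rangle$. Therefore
$$E[W(t)-W(u_*)]\le n^{-1/2}\sum_kE(1-\cos\langle w,X_k\rangle)=n^{1/2}E\phi^2(w)\le2mn^{-1/2}.\qquad∎$$

## 5. Stationary Limits: Metric Entropy

**Theorem 5.1.** *For every law $F$ on $\mathbb H$, $E\|G_F\|\asymp1+D(\infty)$.*

*Proof.* By Remark 2.3 and Theorem 3.1 it suffices to show that

$$E\|G_F\|\asymp1+\Phi_\infty.\tag{5.1}$$

The finite-dimensional laws of $\sqrt2\operatorname{Re}S_n$ converge to those of $G_F$, and $b_n\to1$. Theorem 4.1 and Fatou's lemma give the upper bound.

For the lower bound we use Talagrand's majorizing measure theorem [20, Chap. 2]. It provides sets $A_j$ of at most $2^{2^j}$ points such that $\delta_j(t)=\min_{a\in A_j}\phi(t-a)$ satisfies
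$$\sum_j2^{j/2}\delta_j(t)\lesssim E\|G_F\|,\qquad t\in B_1.$$
Let $\operatorname{tr}\Sigma\le1$ and $\tau\sim N(0,\Sigma/4)$. Since $V\ge0$, every point $a$ satisfies $Ee^{-s^2\phi^2(\tau-a)}\le e^{-L_s(\Sigma)/4}$. Sum this over $j$ and $a\in A_j$ with weights $e^{-2^{j+1}}$, whose total is less than 1. Jensen's inequality on the event $\{|\tau|\le1\}$, which has probability at least $3/4$, then gives
$$\tfrac14L_s(\Sigma)\le\log\tfrac43+E\Big[\min_j\big(2^{j+1}+s^2\delta_j(\tau)^2\big)\ \Big|\ |\tau|\le1\Big].$$

For $\tau\in B_1$ let $j(s)$ be the least $j$ with $s^2\delta_j(\tau)^2\le2^j$. The minimum is at most $3\cdot2^{j(s)}$. If $j(s)=j+1$, then $1/s<2^{-j/2}\delta_j(\tau)$. Summing geometric series, we find
$$\sum_s2^{j(s)}/s\le2+4\sum_j2^{j/2}\delta_j(\tau).$$
Thus $\Phi_\infty\lesssim1+E\|G_F\|$. Finally $E\|G_F\|\ge E|G_F(0)|\gtrsim1$. ∎

Condition (3.10) of [6] is equivalent to the finiteness of Dudley's sum $\mathcal U=\sum_j2^{j/2}e_j(1)$. We can now measure how much this sum loses in dimension $d$.

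**Corollary 5.2.** *For every law on $R^d$,*
$$E\|G_F\|\lesssim1+\mathcal U\lesssim(\log2d)^{1/2}E\|G_F\|.$$
*For every $d$ there is a law for which the second inequality can be reversed.*

*Proof.* The first inequality holds because $D(\infty)\le\mathcal U$. Choose $J\lesssim\log2d$ such that $d(j+2)\le2^j$ for $j\ge J$, and let $K=\lceil(J+1)^{1/2}\rceil$. Subadditivity of $\phi$ gives $e_j(1)\le Ke_j(1/K)$. The terms with $j\le J$ therefore total at most $KD(\infty)$.

For $j\ge J$, the ball $B_1$ is covered by at most $(3\cdot2^j)^d\le2^{2^j}$ translates of $B_{2^{-j}}$. Hence $e_{j+1}(1)\le e_j(2^{-j})$, and the remaining terms total at most $\sqrt2D(\infty)$.

For the example take $X$ centred Gaussian, with independent coordinates of variances $1/i$. On $B_2$ we have $\phi^2(t)\asymp\sum t_i^2/i$, so $E\|G_F\|\lesssim(\log2d)^{1/2}$ by the Sudakov–Fernique inequality. The unit ball of $R^k$ contains $2^k$ points at mutual distance at least $1/2$. Hence $e_j(1)\gtrsim2^{-j/2}$ for $2^j\le d$, and $\mathcal U\gtrsim\log2d$. ∎

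## 6. Rademacher Combinations

With constants depending on $d$, the following comparison is due to Marcus and Pisier [15].

**Theorem 6.1.** *For finitely many real $a_k$ and $x_k\in\mathbb H$, and $\nu=\sum a_k^2\delta_{x_k}$,*
$$E\Big\|\sum_k\varepsilon_ka_ke^{i\langle\cdot,x_k\rangle}\Big\|\asymp E\|G_\nu\|.$$

We work in the span of the $x_k$. Put
$$J(\Sigma,\nu)=\int_0^\infty L(\Sigma,u^2\nu)\frac{du}{u^2},\qquad J(\nu)=\sup_{\operatorname{tr}\Sigma\le1}J(\Sigma,\nu).$$
Then

$$E\|G_\nu\|\asymp|\nu|^{1/2}+J(\nu).\tag{6.1}$$

Indeed, both sides are homogeneous of degree $1/2$ in $\nu$. For $|\nu|=1$ the integral over $(0,1)$ is at most 2, and the rest is comparable with the dyadic sum in (5.1).

**Lemma 6.2.** *Let $\nu$ have finite support, and let $\nu'\le\nu$ be a random measure with $E\nu'=p\nu$, where $0<p\le1$. Then $EJ(\nu')\le5p^{1/4}J(\nu)$.*

*Proof.* Assume $J(\nu)>0$. For positive integers $K$ we have $H_\nu(Kt)\le K^2H_\nu(t)$, and so
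$$J(\Sigma,\nu)\le\lceil(\operatorname{tr}\Sigma)^{1/2}\rceil J(\nu).$$
Also $J(\cdot,\nu)$ is continuous, since $L(\Sigma,u^2\nu)=O(\log(1+u^2))$ locally uniformly in $\Sigma$. Let $R=\lceil p^{-1/4}\rceil$, and let $\Sigma_*$ maximize $J(\Sigma,\nu)-R^{-1}J(\nu)\operatorname{tr}\Sigma$. The maximum is nonnegative, which forces $\operatorname{tr}\Sigma_*\le4R^2$. Hence $J(\Sigma_*,\nu)\le2RJ(\nu)$.

Let $Q_u$ belong to $(\Sigma_*,u^2\nu)$, and let $\operatorname{tr}\Sigma\le1$. Maximality and Fatou's lemma give
$$\int_0^\infty\tfrac12\operatorname{tr}(Q_u\Sigma)\frac{du}{u^2}\le J(\nu)/R.$$
By (2.3) and Lemma 2.1(ii), (iii),
$$L(\Sigma,u^2\nu')\le L(\Sigma_*,u^2\nu')+\tfrac12\operatorname{tr}(Q_u\Sigma).$$
Thus $J(\nu')\le J(\Sigma_*,\nu')+J(\nu)/R$. Since $\Sigma_*$ is nonrandom, concavity gives $EJ(\Sigma_*,\nu')\le p^{1/2}J(\Sigma_*,\nu)$. It remains to note that $2Rp^{1/2}+1/R\le5p^{1/4}$. ∎

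*Proof of Theorem 6.1.* The rest is the truncation argument of Maurey and Pisier [16]. Denote the left side by $N_\varepsilon(a)$, and its analogue with standard normal multipliers $g_k$ by $N_g(a)$. Separating sines and cosines shows that $N_g(a)\asymp E\|G_\nu\|$. Jensen's inequality gives $N_\varepsilon\lesssim N_g$.

For any $K>0$, the contraction principle, (6.1) and Lemma 6.2 give
$$N_g(a)\le KN_\varepsilon(a)+\int_K^\infty EN_\varepsilon\big((a_k1\{|g_k|>u\})_k\big)du\le KN_\varepsilon(a)+cN_g(a)\int_K^\infty P\{|g_1|>u\}^{1/4}du,$$
with $c$ absolute. For a large absolute $K$, the last term is at most $N_g(a)/2$. ∎

## 7. The Exact Order

**Theorem 7.1.** *For every law $F$ on $\mathbb H$ and every $n\ge1$,*
$$1+E\|Y_n\|\asymp E\|R_n\|\asymp E\|S_n\|\asymp1+n^{-1/2}\Lambda_n+D(\Lambda_n).$$

The term $\Lambda_n$ requires one more lower bound. It passes through a soft maximum; see [5] for soft maxima of stationary processes on finite sets.

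**Lemma 7.2.** *If $\nu$ has finite support in $R^d$, then $\Lambda(\nu)\lesssim E\|G_\nu\|$.*

*Proof.* Assume $\nu\neq0$. Write $G=G_\nu$, $M=E\sup_{B_1}G$ and $b=M+|\nu|^{1/2}\asymp E\|G\|$. Let $m=16b$ and $\gamma=N(0,I/m)$. The function
$$h(\theta)=E\log\int e^{\theta G}d\gamma$$
is convex and nonnegative, so $h'(1)\le h(2)$. Let $\rho$ be the random law proportional to $e^Gd\gamma$. Gaussian integration by parts gives
$$h'(1)=E\iint H_\nu(t-t')\,d\rho(t)\,d\rho(t'),$$
and $E\,KL(\rho|\gamma)=h'(1)-h(1)$. By the Gibbs variational inequality for $\gamma\otimes\gamma$,

$$L(I/m,\nu)\le L(2I/m,\nu)\le E\Big[2KL(\rho|\gamma)+\iint H_\nu(t-t')\,d\rho\,d\rho\Big]\le3h(2).\tag{7.1}$$

Talagrand's transportation inequality [19] states that $KL(\cdot|\gamma)\ge\frac m2W_2^2(\cdot,\gamma)$. For bounded continuous $g$ it implies
$$\log\int e^gd\gamma\le\int\sup_z\big[g(y+z)-\tfrac m2|z|^2\big]d\gamma(y).$$
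Since $G$ is stationary, it follows that $h(2)\le E\sup_z[2G(z)-8b|z|^2]$.

For integers $R\ge1$ put $Z_R=\sup_{B_R}G$. Then $\operatorname{Var}Z_R\le|\nu|$, and $EZ_R\le RM$ by the Sudakov–Fernique inequality. For $R\ge2$ we have $8b(R-1)^2\ge2RM+R^2|\nu|^{1/2}$. Split the supremum into the shells $R-1\le|z|\le R$ and use $(2x-a)_+\le x^2/a$. This gives
$$h(2)\le2E(Z_1)_++\sum_{R\ge2}|\nu|^{1/2}R^{-2}\le3b.$$
Lemma 2.2 and (7.1) now yield $\Lambda(\nu)\le17b$. ∎

*Proof of Theorem 7.1.* By Remark 2.3, (4.1) and Theorems 3.1 and 4.1, it remains to prove $E\|R_n\|\gtrsim b_n+\Phi_n$. Put $\nu_n=\sum_{k\le n}\delta_{X_k}$. Apply Theorem 6.1, (6.1) and Lemma 7.2 conditionally on the sample:
$$n^{1/2}E\|R_n\|\gtrsim n^{1/2}+EJ(\nu_n)+E\Lambda(\nu_n).$$
Since $e^{-x}\le1-x/3$ on $[0,2]$, we have $Ee^{-cH_{\nu_n}(t)}\le e^{-cn\phi^2(t)/3}$ for $0<c\le1$. Jensen's inequality and concavity give
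$$EL(\Sigma,c\nu_n)\ge\tfrac13L(\Sigma,cnF),\qquad E\Lambda(\nu_n)\ge\tfrac13\Lambda_n.$$
Take $c=s^2/n$, and restrict the integral defining $J$ to the intervals $[sn^{-1/2},2sn^{-1/2}]$ with $s\le\sqrt n$. This gives $EJ(\nu_n)\ge n^{1/2}\Phi_n/6$. ∎

## 8. Glivenko–Cantelli Convergence and Loglog Laws

For balls, the sufficient conditions of [6, Theorem 2.3] can be replaced by a necessary and sufficient one. The law and the dimension may change with $n$.

**Theorem 8.1.** *For each $n$ take $n$ independent observations from a law on $R^{d_n}$, and let $T_n>0$. Then $\Delta_n=\sup_{|t|\le T_n}|C_n(t)-C(t)|$ tends to zero in probability, or equivalently almost surely, if and only if*
$$n^{-1}\log Ee^{-T_n|\xi_n|}\to0.$$

*Proof.* Compute $\Lambda_n$ for $T_nX$. We have $D(m)\lesssim m^{1/2}$, and $\Lambda_n\le n$ because $P\{\xi_n=0\}\ge e^{-n}$. Theorem 7.1 gives
$$\Lambda_n/n\lesssim n^{-1/2}+E\Delta_n\lesssim n^{-1/2}+(\Lambda_n/n)^{1/2}.$$
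By the bounded differences inequality and the Borel–Cantelli lemma, $\Delta_n-E\Delta_n\to0$ almost surely. ∎

The hypothesis of [6, Theorem 9.1] can be weakened exactly as far as follows.

**Theorem 8.2.** *Let $F$ be a fixed law on $\mathbb H$. The sequence $Y_n/(\log\log n)^{1/2}$ is almost surely bounded for $\|\cdot\|$ if and only if*
$$n^{-1/2}\Lambda_n+D(\Lambda_n)=O\big((\log\log n)^{1/2}\big).$$
*It is almost surely relatively compact if and only if the same holds with $o$ in place of $O$.*

*Proof.* The summands are bounded, centred and identically distributed in the separable space of weakly continuous functions on $B_1$. For such summands, the normalized sums are almost surely bounded exactly when they are bounded in probability. They are almost surely relatively compact exactly when they tend to zero in probability [12, Chap. 8]. Since $\operatorname{Var}\|Y_n\|\lesssim1$ by bounded differences, Theorem 7.1 translates both conditions. ∎

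## 9. Stable Laws

Inference for stable laws is one of the motivations of [6]. In high dimension these laws have a regime in which the term $\Lambda_n$ determines the error. Constants in this section may depend on $\alpha$.

**Theorem 9.1.** *Let $C(t)=\exp(-\sum_{i\le d}|t_i|^\alpha)$ with $0<\alpha\le2$, and put $\theta=T^\alpha d^{1-\alpha/2}$. For all $n$, $d$ and $T>0$,*
$$n^{-1/2}+E\sup_{|t|\le T}|C_n(t)-C(t)|\asymp n^{-1/2}+\min(1,\psi),$$
*where*
$$\psi=\begin{cases}(dT^\alpha)^{2/(2+\alpha)}\,n^{-\alpha/(2+\alpha)},& n\theta\le d,\\[2pt] \big(d\log(1+\theta)/n\big)^{1/2},& n\theta>d.\end{cases}$$

For example, with Cauchy coordinates and $T=1/d$ one has $\psi=n^{-1/3}$ up to $n=d^{3/2}$, and $\psi\asymp d^{1/4}n^{-1/2}$ afterwards.

*Proof.* Let $F$ be the law of $TX$. The relation $1+E\|Y_n\|\asymp b_n+\Phi_n$ and Lemma 2.2 extend to $F$ by the truncation of Remark 2.3. We have $\phi^2(t)\asymp\min(1,T^\alpha\sum|t_i|^\alpha)$, and $-\log Ee^{-x|g|^\alpha}\asymp\log(1+x)$ for standard normal $g$. Hence

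$$1+L(I/m,uF)\asymp1+\min\{u,\ d\log(1+uT^\alpha m^{-\alpha/2})\}.\tag{9.1}$$

By concavity and invariance under signed permutations, the supremum in $\Phi_n$ is attained at $I/d$. So
$$1+\Phi_n\asymp1+\sum_{s\le\sqrt n}\min\Big\{s,\frac ds\log\Big(1+\frac{s^2\theta}d\Big)\Big\}\asymp1+\min\big\{n^{1/2}\min(1,\theta),\ (d\log(1+\theta))^{1/2}\big\}.$$
Indeed, the terms have order $s\min(1,\theta)$ up to $s_0=(d\log(1+\theta))^{1/2}/\min(1,\theta)$, and the later terms total $\lesssim s_0\min(1,\theta)$.

Put $x=n\theta/d$. Lemma 2.2 gives $1+\Lambda_n\asymp1+\inf_m\{m+L(I/m,nF)\}$. Writing $m=yd$ in (9.1), we obtain
$$1+\Lambda_n\asymp1+\min\Big\{n,\ d\inf_{y>0}\big[y+\log(1+xy^{-\alpha/2})\big]\Big\}.$$

If $x\le1$, the infimum has order $x^{2/(2+\alpha)}$, and $\psi=(d/n)x^{2/(2+\alpha)}\ge\theta$. The term $\Lambda_n$ then gives the stated order, and $\Phi_n$ contributes no more.

If $x>1$, then $\psi\le\theta$, so $\Phi_n$ gives the stated order. The infimum is now $\lesssim\log(1+x)$, so it remains to check that $(d/n)\log(1+x)\lesssim\psi$ when $\psi\le1$. For $\theta\le1$ this follows from $\log(1+x)\le x^{1/2}$. For $\theta>1$ it follows from $\log(1+x)\le(n/d)^{1/2}+\log(1+\theta)$. ∎
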